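# Lyapunov stability of rigid-body systems with multiple frictional contacts via zero-order dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanical system resting on frictional supports should come back to rest after a small disturbance. This is hard to verify, because arbitrarily small disturbances can trigger infinitely many impacts and stick-slip transitions. The sharpest existing analyses use the zero-order dynamics (ZOD), in which all coefficients are frozen at the equilibrium, without proving that this is legitimate. This paper gives a proof for planar and spatial multibody systems with any number of Coulomb contacts and Newton-type impacts. We assume that the contacts cannot be wedged and that the contact Jacobians have constant rank, and we allow simultaneous collisions to be resolved in any order. Four properties are then equivalent: the ZOD stops in uniformly finite time; the ZOD has no self-sustained motion; the contacts of the exact nonlinear system settle in finite time, robustly against small modelling errors; and a polynomial certificate exists. Consequently, a hierarchy of semidefinite programs certifies every robustly stable equilibrium of this class. If impacts are strictly dissipative and the load cannot be held with a contact open, plain Lyapunov stability of the ZOD is a fifth equivalent property. The results are applied to a spatial body standing on a slope.

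## 1 Introduction

A robot standing on rough ground, or an object placed on frictional supports, is expected to stop near its original position after a small push. For smooth systems, such questions are answered by Lyapunov's two methods. The first justifies replacing the equations by their leading terms. The second, together with its converse theorems, turns stability into the search for a function. Neither method is available in comparable form for rigid bodies with several frictional contacts.

Statics does not settle the matter. The strong stability criterion of Pang and Trinkle [5] requires rest to be the only instantaneous solution. For a planar body on two contacts this is necessary for Lyapunov stability [6]. It is not sufficient, since the body may walk away through a growing sequence of impacts, known as reverse chatter [7]. Energy arguments [8] apply near a minimum of the potential energy, and a body on a slope is not near one.

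The sharpest known conditions are those of Várkonyi and Or [1], extended and tested experimentally in [2]. They concern one planar body with two contacts and inelastic impacts. The equations are replaced by the *zero-order dynamics* (ZOD), which is then reduced to two scalar maps. Restitution, Painlevé paradoxes, nested Zeno sequences and multibody systems are listed in [1] as open directions.

On the computational side, Posa, Tobenkin and Tedrake [4] search for polynomial Lyapunov functions by sum-of-squares programming. Várkonyi [3] reports that this test finds no certificate for the two-contact body, and proposes an improved but still conservative test based on the ZOD. He notes that stability under the ZOD has not been proved to imply stability under the exact equations. He also describes spatial systems, and systems with more than two contacts, as unexplored.

Homogeneous approximation theorems exist for differential inclusions [9] and for hybrid systems [10], but they do not cover this problem. The former have no jumps, and solutions of the latter end at the first accumulation of jumps. There are two further obstacles. An impact law is not preserved in a limit where several impacts merge. Also, the equilibrium is not isolated and the system may stop with some contacts open, so there is no obvious distance that contracts.

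The goal of this paper is to establish counterparts of both of Lyapunov's methods for frictional contact. Throughout, we assume absence of wedging and a constant-rank condition, and we admit every ordering of simultaneous collisions. Under these assumptions we prove the following.

- Finite-time convergence of the ZOD is necessary and sufficient for robust stability of the contacts of the exact system. If sticking of all contacts immobilizes the system, it implies finite-time Lyapunov stability (Theorem 1).
- Robust stability is equivalent to the existence of a polynomial certificate, which can be found by semidefinite programming (Theorem 2).
- If impacts are strictly dissipative and rest requires all contacts to be closed, Lyapunov stability of the ZOD already suffices, with no margin (Theorem 3).
- Let a spatial body have one restitution coefficient below one, and its center of mass above an interior point of the support polygon other than a foot. Then it is finite-time stable on all sufficiently gentle slopes (Theorem 4).

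The necessity in Theorem 1 concerns robust stability. We do not claim that every error-free system is unstable when the criterion fails.

Several tools are borrowed. Parametrizing motion by time plus impulse comes from impulsive control [13], and was used for contact by Halm and Posa [12]. The no-wedging assumption is Stewart's pointed cone condition [11]. Deducing uniform estimates from the absence of bounded ancient solutions is the Liouville method of parabolic equations [14]. Iterating a contraction over scales follows [9]. Realizing generalized solutions by vanishing noise follows [15], and smoothing a value function follows converse Lyapunov theory [16].

The paper is organized as follows. Section 2 states the problem. Section 3 introduces the ZOD and its self-sustained motions. Section 4 analyzes approximate zero-order motions, and Section 5 contains the stability theorems. Section 6 discusses limitations, and the Appendix contains the proofs of the lemmas.

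## 2 Problem statement

### 2.1 Contact and impact laws

Consider a system with coordinates $q\in\mathbb R^d$, velocity $v$, and $m$ contacts. The gaps $z_i(q)$ are $C^2$ and vanish at $q=0$. The relative velocity at contact $i$ is $u_i=(u_i^n,u_i^t)$, where $u_i^n=\nabla z_i\cdot v$. The tangential part $u_i^t$ has one component at a planar contact, two at a spatial contact, and none at a frictionless one. We write $u=J(q)v$, with $J$ of class $C^1$.

The mass matrix $M(q)$ is continuous, symmetric and positive definite. The continuous function $f(q,v)$ collects all forces other than contact forces, including inertial terms and feedback.

Contact forces belong to the cone
$$C=\{\lambda:\ \lambda_i^n\ge0,\ |\lambda_i^t|\le\mu_i\lambda_i^n\},\qquad \mu_i>0 .$$
We put $\|\lambda\|=\sum_i\lambda_i^n$, while $|\cdot|$ is the Euclidean norm. For $z\ge0$, unilateral contact with Coulomb friction means that $\lambda$ lies in
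$$\Lambda(z,u)=\{\lambda\in C:\ \lambda_i=0\text{ unless }z_i=u_i^n=0,\quad \lambda_i^t\cdot u_i^t=-\mu_i\lambda_i^n|u_i^t|\}.\tag{1}$$

An impact with impulse $P$ changes $v$ by $M^{-1}J^TP$ and obeys
$$P\in\Lambda(z,\hat u),\qquad \hat u=(I+E)^{-1}(u^++Eu^-).\tag{2}$$
The diagonal matrix $E$ contains one normal and one tangential restitution coefficient in $[0,1]$ for each contact. The inelastic law of [1] is $E=0$. The law of [3] has zero tangential coefficients.

A closed contact need not take part in a given impact. If it is left approaching, further impacts follow at the same instant. We fix a set $\mathcal A$ of permitted impulses, in one of two ways. Either $\mathcal A=C$, which includes the double impacts of [1], or $\mathcal A$ consists of the impulses in $C$ acting at a single contact, as in [3]. All results hold for both choices.

### 2.2 Motions

Since impacts may accumulate or coincide in time, we use as parameter $s$ the sum of time and total normal impulse. A prime denotes $d/ds$.

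**Definition 1.** A *motion* is a locally Lipschitz curve $(t,q,v)(s)$ on a closed interval, together with measurable functions $\alpha\ge0$ and $\lambda\in C$ with $\alpha+\|\lambda\|=1$, and a family of disjoint bounded open subintervals called *impacts*. On each impact, $\alpha=0$ and $\lambda$ is a constant element of $\mathcal A$. Almost everywhere,
$$t'=\alpha,\qquad q'=\alpha v,\qquad M(q)v'=\alpha f(q,v)+J(q)^T\lambda,\tag{3}$$
$$z(q)\ge0,\qquad\lambda\in\Lambda(z(q),\hat u).\tag{4}$$
On an impact $(s_1,s_2)$, $\hat u$ is given by (2) with $u^-=u(s_1)$ and $u^+=u(s_2)$. Points outside the impacts are called *regular*, and there $\hat u=u$.

In a *motion with tolerance $\varepsilon$*, (4) is replaced by the requirement that $\lambda\in\Lambda(\tilde z,\tilde u)$ for some $\tilde z\ge0$ and $\tilde u$ with $|\tilde z-z(q)|\le\varepsilon^2$ and $|\tilde u-\hat u|\le\varepsilon$.

The tolerance represents independent errors in the positions and velocities of the supports.

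For $\mathcal A=C$, every solution of the usual complementarity formulation with locally finite impulse measure $dP$ is a motion. Take $s$ to be the distribution function of $dt+\sum_i dP_i^n$, open its atoms into intervals, and let $\alpha,\lambda$ be the densities of $dt,dP$. Thus nested Zeno sequences, reverse chatter and Painlevé impacts are all included. Our statements concern all motions, and neither existence nor uniqueness is assumed.

### 2.3 Equilibrium and stability

We suppose that $q=0$ is an equilibrium, so that $f(0,0)+J(0)^T\lambda^0=0$ for some $\lambda^0\in C$. The following two assumptions stand throughout.

**(A1) No wedging.** If $\lambda\in C$ and $J(0)^T\lambda=0$, then $\lambda=0$.

**(A2) Constant rank.** The matrix $J(q)$, and each subfamily of the gradients $\nabla z_i(q)$, has constant rank near $q=0$.

Assumption (A2) holds whenever these ranks are maximal at $q=0$. It permits redundant contacts.

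As in [1], we measure the distance from the equilibrium, and the size of the contact motion, by
$$\Delta=\max(|q|^{1/2},|v|),\qquad D=\max(|z|^{1/2},|u|).$$
The next notion is that of [1], required here of every motion.

**Definition 2.** The equilibrium is *finite-time Lyapunov stable* (FTLS) if for each $\xi>0$ there is $\delta>0$ such that every motion starting at $t=0$ with $\Delta<\delta$ has $\Delta<\xi$ throughout, and $v=0$ whenever $t\ge\xi$.

Call a motion *$\rho$-local* if $|q|\le\rho$ everywhere and $|v|\le\rho$ almost everywhere on $\{\alpha>0\}$. Call a system *$\rho$-close* to the given one if only $M$ and $f$ are changed, by at most $\rho$ for $|q|,|v|\le\rho$. The new force may depend on time.

**Definition 3.** The equilibrium is *robustly stable* if there are $\rho,K>0$ with the following property. Take any $\rho$-local motion with tolerance $\varepsilon$ of a $\rho$-close system, starting at $t=0$ with $D\le\delta$, where $\varepsilon\le\delta$. Then
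$$|u|\le K\delta\ \text{ throughout},\qquad |u|\le K\varepsilon\ \text{ whenever }t\ge K\delta.\tag{5}$$

For $\varepsilon=0$, all contacts stop moving within time $K\delta$. If $J(0)$ is injective, the whole system then stops. Otherwise it continues as a smooth mechanism with stuck contacts, whose stability is a classical problem. From now on, $K$ denotes constants that may change from line to line.

## 3 Zero-order dynamics and self-sustained motions

Let $N=\partial z/\partial q(0)$, and define
$$W=J(0)M(0)^{-1}J(0)^T,\qquad a=J(0)M(0)^{-1}f(0,0)=-W\lambda^0,$$
$$U=\operatorname{range}J(0)=\operatorname{range}W,\qquad Z=\{z\in\operatorname{range}N:\ z\ge0\}.$$
By (A1), there is $\kappa>0$ such that
$$\lambda\cdot W\lambda\ge\kappa\|\lambda\|^2\qquad(\lambda\in C).\tag{6}$$

When a motion dies out with a contact open, that gap becomes infinitely large on the scale of the motion. We therefore use the closure $\bar Z$ of $Z$ in $[0,\infty]^m$. It is compact for the distance $\max_i|\arctan z_i-\arctan y_i|$.

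**Definition 4.** A *zero-order motion* is a curve $(t,z,u)(s)$ with $z\in\bar Z$ and $u\in U$, together with $\alpha,\lambda$ and impacts as in Definition 1. All components are locally Lipschitz, except that some gaps may be identically infinite. Almost everywhere,
$$t'=\alpha,\qquad z_i'=\alpha u_i^n\ \ (z_i<\infty),\qquad u'=\alpha a+W\lambda,\qquad\lambda\in\Lambda(z,\hat u).\tag{7}$$
It is *self-sustained* if it is defined on a half-line $(-\infty,s_0]$, and $u$ is bounded but not identically zero.

With finite gaps, (7) is the ZOD of [1, 3] written in contact variables. Rest at $z=u=0$ is a zero-order motion, with $\lambda=\alpha\lambda^0$. The class of zero-order motions is invariant under *rescaling by $r>0$*, which replaces a curve by
$$s\mapsto\big(t(rs)/r,\ z(rs)/r^2,\ u(rs)/r\big).\tag{8}$$

**Example 1 – the body on two contacts.** For the planar body of [1], (A1) says that the friction cones contain no pair of nonzero opposite forces along the line joining the contacts. Assumption (A2) holds if the two normal lines are distinct.

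Both instability mechanisms of [1] give self-sustained motions. At an ambiguous equilibrium, the body rests for all negative times and then accelerates. In reverse chatter, ever smaller copies of one cycle accumulate backwards at rest, and can be preceded by rest. A walking cycle with growth factor exactly one is self-sustained as well.

The next lemma relates the true gaps to $\bar Z$, and lets us replace large gaps by bounded ones.

**Lemma 1.**

(i) For every $\eta>0$ there is $\rho>0$ such that $\operatorname{dist}(z(q)/h,\bar Z)\le\eta$ whenever $|q|\le\rho$, $h>0$, and $z_i(q)\ge-\rho h$ for all $i$.

(ii) There is a constant $R$, computable from $N$, with the following property. For every $c\in\bar Z$ and $h>0$, some $y\in Z$ satisfies $|y|\le Rh$ and $\min(y_i,h)=\min(c_i,h)$ for all $i$.

## 4 Analysis of approximate zero-order motions

We measure violation of the contact law by
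$$\Gamma(z,u,\lambda)=\sum_i\Big[\lambda_i^n\big(\min(|z_i|,1)+|u_i^n|+\mu_i|u_i^t|\big)+\lambda_i^t\cdot u_i^t\Big].$$
This function is nonnegative for $\lambda\in C$. For $z\ge0$, it vanishes exactly when $\lambda\in\Lambda(z,u)$. It is Lipschitz in $(z,u)$ for bounded $\lambda$, and it is linear in $\lambda$.

An *$\eta$-motion* is defined like a zero-order motion, with $t'=\alpha$, but with the other equations and constraints relaxed to
$$|z_i'-\alpha u_i^n|\le\eta,\qquad|u'-\alpha a-W\lambda|\le\eta,\qquad\Gamma(z,\hat u,\lambda)\le\eta,$$
$$\operatorname{dist}(z,\bar Z)\le\eta,\qquad\operatorname{dist}(u,U)\le\eta|u|.$$
Motions of the exact system are of this kind at every scale well above the tolerance.

**Lemma 2.** For every $\eta\in(0,1]$ there is $\rho\in(0,\eta]$ with the following property. If $r>0$ and $\varepsilon\le\rho r$, then every $\rho$-local motion with tolerance $\varepsilon$ of a $\rho$-close system becomes an $\eta$-motion after rescaling by $r$.

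Absence of wedging bounds the impulses.

**Lemma 3.** There are $\eta_0\in(0,1]$ and $K_0$ such that the following hold along every $\eta$-motion with $\eta\le\eta_0$.

(i) An impact starting at $s_1$ has length at most $K_0(|u(s_1)|+\eta)$.

(ii) If $s_1<s_2$, then $s_2-s_1\le K_0\big(t(s_2)-t(s_1)+|u(s_2)-u(s_1)|\big)$.

In particular, a self-sustained motion extends to $t=-\infty$. The next lemma holds because impacts that merge in time remain separate in $s$.

**Lemma 4.** Let $\eta_k\to0$. Consider $\eta_k$-motions on intervals $I_k\ni0$, with $t_k(0)=0$ and uniformly bounded $u_k$. Along a subsequence, the endpoints of $I_k$ converge in $[-\infty,\infty]$, and the curves converge locally uniformly to a zero-order motion on the limiting interval.

This converts the absence of self-sustained motions into uniform estimates.

**Lemma 5.** If there is no self-sustained motion, there are $\eta\in(0,\eta_0]$ and $T>0$ such that every $\eta$-motion starting at $s=0$ has the following properties.

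(i) If $|u|\le2$ throughout, then $|u(s)|\le1/4$ for $s\ge T$.

(ii) If $|z(0)|,|u(0)|\le\eta$, then $|u|\le1$ throughout.

Part (i) involves velocities only. This is why we never need to know where the system stops, or which contacts remain open.

The last two lemmas of this section work in the opposite direction.

**Lemma 6.** Suppose that there is a self-sustained motion, and let $\tau>0$. Then there is a zero-order motion running from $t=0$ to $t=\tau$, with $z\in Z$, $|z|\le(2R+1)\tau$ and $|u|\le1$, that ends with $|u|>1/2$.

**Lemma 7.** Consider a zero-order motion with finite gaps on a compact interval, starting at $t=0$, and let $\bar\varepsilon>0$. For all sufficiently small $r>0$, the exact system has a motion with tolerance $r\bar\varepsilon$, starting at $t=0$, such that:

- it consists of finitely many impacts separated by free flights;
- $|q|,|v|=O(r)$ along it;
- its initial and final values of $(t/r,z/r^2,u/r)$ are within $\bar\varepsilon$ of those of the given motion.

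## 5 Stability conditions

### 5.1 Necessary and sufficient conditions for robust stability

**Theorem 1.** Under (A1) and (A2), the following are equivalent.

(a) There is no self-sustained motion.

(b) There is $T_0$ such that every zero-order motion starting at $t=0$ with $D\le1$ has $u=0$ whenever $t\ge T_0$.

(c) The equilibrium is robustly stable.

If these conditions fail, then for all $\rho,K$ the estimate (5) is violated by a $\rho$-local motion with tolerance of the original system, consisting of finitely many impacts separated by free flights.

If they hold and $J(0)$ is injective, the equilibrium is FTLS under the exact equations. More precisely, for small $\Delta(0)$,
$$\Delta\le K\Delta(0)\ \text{ throughout},\qquad v=0\ \text{ whenever }t\ge K\Delta(0),\tag{9}$$
and (9) holds for all sufficiently close systems as well.

The idea is that halving the velocity takes a time proportional to the velocity, so the halving times form a geometric series.

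**Proof.** *(a) implies (c) and (b).* Take $\eta,T$ from Lemma 5 and $\rho$ from Lemma 2. Consider a motion as in Definition 3, starting at $s=0$. We may assume $\delta>0$, and we put $r_j=2^{-j}\delta/\rho$. Rescaled by $r_0$, the motion is an $\eta$-motion with $|z(0)|,|u(0)|\le\eta$. By Lemma 5(ii), $|u|\le r_0$ throughout.

Let $\sigma_0=0$. Suppose that $|u|\le r_j$ beyond a regular point $\sigma_j$, and that $\varepsilon\le\rho r_j$. Rescale by $r_j$ and apply Lemma 5(i) from $\sigma_j$ onwards. This gives $|u|\le r_{j+1}$ for $s\ge\sigma_j+Tr_j$. Unless the motion has already ended, Lemma 3(i) provides a regular point
$$\sigma_{j+1}\in[\sigma_j+Tr_j,\ \sigma_j+(T+2K_0)r_j].$$
All the $\sigma_j$ are at most $2(T+2K_0)r_0$. The induction continues until $r_j<\varepsilon/\rho$, and indefinitely if $\varepsilon=0$. Since $t\le s$, this proves (5).

Zero-order motions are $\eta$-motions at every scale. The same argument therefore gives (5) for them with $\varepsilon=0$, which proves (b).

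*Failure of (a) implies failure of (b) and (c).* Take the motion of Lemma 6, and put
$$\bar\delta=2+\sqrt{(2R+1)\tau+1}.$$
The motion starts with $D\le\bar\delta$ and is still moving at time $\tau$. By (8), condition (b) would force it to stop by time $T_0\bar\delta$. Since $\bar\delta=O(\sqrt\tau)$, this fails for large $\tau$.

Given $\rho$ and $K$, choose $\tau$ with $\tau-1\ge K\bar\delta$. Apply Lemma 7 with $\bar\varepsilon<1/(4K+4)$. For small $r$, the resulting motion is $\rho$-local, has tolerance $r\bar\varepsilon$, and starts with $D\le r\bar\delta$. It ends at a time $t\ge Kr\bar\delta$ with $|u|>r/4>Kr\bar\varepsilon$. This violates (5).

*Proof of (9).* If $J(0)$ is injective, then near $q=0$ we have $|v|\le K|u|$ and $D\le K\Delta$. On any $\rho$-local initial piece, (5) with $\varepsilon=0$ gives $|v|\le K\Delta(0)$, and $v=0$ for $t\ge K\Delta(0)$. Integration gives $|q|\le K\Delta(0)^2$.

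Suppose that $\max(|q|,|v|)$ reaches $\rho$. Cut the motion at the first such point, or at the end of the impact containing it. This piece is $\rho$-local, so the preceding bounds give a contradiction when $\Delta(0)$ is small. ∎

The failure statement shows that the wide class of motions in Definition 1 costs nothing in (c). Robust stability is the same property if one tests only motions with finitely many isolated impacts.

Condition (a) depends on $f$ only through $f(0,0)$. Hence continuous state feedback that vanishes at the equilibrium can neither create nor destroy robust stability, whatever its gains.

### 5.2 A complete family of polynomial certificates

In the linear space $\mathcal L=\mathbb R\times\operatorname{range}N\times U$, consider the compact convex set
$$B_\tau=\{(t,z,u):\ 0\le t\le\tau,\ z\in Z,\ |z|\le(2R+1)\tau,\ |u|\le1\}.$$

**Definition 5.** A *certificate with horizon $\tau$* is a polynomial $V$ on $\mathcal L$ that satisfies the following on $B_\tau$.

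1. $V<0$ if $t=0$, and $V>0$ if $t=\tau$ and $|u|\ge1/2$.
2. $\partial_tV+\nabla_zV\cdot u^n+\nabla_uV\cdot a<0$.
3. If $\ell\ge0$, $\lambda\in\mathcal A$, $\|\lambda\|=1$, $|u+\ell W\lambda|\le1$ and $\lambda\in\Lambda(z,u+\ell(I+E)^{-1}W\lambda)$, then
$$\int_0^1\nabla_uV(t,z,u+\xi\ell W\lambda)\cdot W\lambda\,d\xi<0 .$$

Condition 3 covers contact forces when $\ell=0$ and impacts when $\ell>0$.

**Theorem 2.** Under (A1) and (A2), the equilibrium is robustly stable if and only if there is a certificate with some positive integer horizon.

**Proof.** *Sufficiency.* Consider a zero-order motion in $B_\tau$. At almost every regular point, $\lambda$ is a sum of single-contact elements of $\Lambda(z,u)$. Conditions 2 and 3 then give $V'\le0$ there. By condition 3, $V$ also decreases across every impact. Since $V$ is Lipschitz along the motion, its final value is at most its initial value. By condition 1, the motion of Lemma 6 cannot exist, so (a) holds.

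*Necessity.* Take $\eta,T$ from Lemma 5 and an integer $\tau\ge T+2$. Let $B^+$ be the closed $\frac16$-neighborhood of $B_\tau$ in $\mathcal L$. By Lemma 3(ii), every $\eta$-motion in $B^+$ has parameter length at most $S=K_0(\tau+3)$. Put $\nu=1/(4S)$, and let $\chi$ be the indicator function of $\{t\ge\tau-1,\ |u|\ge1/3\}$. For $x\in B^+$, define
$$\Phi(x)=\sup\big\{\chi(\text{endpoint})+\nu\cdot\text{length}\big\}.$$
The supremum is over all $\eta$-motions in $B^+$ starting at $x$, and the path of length zero. Set $\Phi=0$ outside $B^+$.

We have $\chi\le\Phi\le5/4$ on $B^+$. By Lemma 5(i), a motion starting at $t\le1$ ends with $\chi=0$, so $\Phi\le1/4$ for $t\le1$. If an $\eta$-motion in $B^+$ of length $\ell$ leads from $x$ to $x_1$, concatenation gives $\Phi(x)\ge\Phi(x_1)+\nu\ell$.

Let $\gamma>0$ and $x=(t,z,u)\in B_\tau$. Consider straight segments from $x$ to $x_1$ of three kinds:

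- a free flight, $x_1=x+\ell(1,u^n,a)$, with $\ell\le\gamma$;
- a forced segment containing no impact, $x_1=x+\ell(0,0,W\lambda)$, with $\ell\le\gamma$, $\lambda\in\Lambda(z,u)$ and $\|\lambda\|=1$;
- an impact, $x_1=x+\ell(0,0,W\lambda)$, with $\ell,\lambda$ as in condition 3.

Translate such a segment by $y\in\mathcal L$ with $|y|<2\gamma$. The result satisfies the conditions for a zero-order motion up to errors $K\gamma$. Fix $\gamma$ so small that all these translates are $\eta$-motions in $B^+$. Then
$$\Phi(x+y)\ge\Phi(x_1+y)+\nu\ell\qquad(|y|<2\gamma).\tag{10}$$
The upper semicontinuous envelope of $\Phi$ is measurable and also satisfies (10). Convolve it with a smooth probability density supported in $|y|\le\gamma$, and subtract $1/2$.

The resulting smooth function $V_0$ satisfies condition 1 with margin $1/4$. It also satisfies $V_0(x_1)-V_0(x)\le-\nu\ell$ for all three kinds of segment. Divide by $\ell$, and let $\ell\to0$ for the first two kinds. This gives conditions 2 and 3 with margin $\nu$. Since $B_\tau$ is convex, all three conditions involve only values and first derivatives on $B_\tau$. They therefore survive approximation of $V_0$ by a polynomial in the $C^1$ norm. ∎

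Each condition in Definition 5 is a strict polynomial inequality that depends linearly on $V$. After introducing a variable for each norm $|\hat u_i^t|$, it is imposed on finitely many compact sets of the form $\{g_1\ge0,\dots,g_k\ge0\}$ with polynomial $g_j$.

Putinar's theorem [18] states that if one of these constraints defines a ball, then every polynomial positive on the set equals $p_0+\sum_jp_jg_j$, where the $p_j$ are sums of squares. Multiplying $V$ by a constant, we may demand such a representation with margin one in each inequality. For a fixed horizon and fixed degrees, this is a semidefinite feasibility problem, which is decidable exactly for algebraic data. Running through all horizons and degrees thus gives an algorithm that, under (A1) and (A2), **terminates if and only if the equilibrium is robustly stable**.

### 5.3 Lyapunov stability of the zero-order dynamics

Lyapunov stability of a linearization says nothing about a smooth nonlinear system. For frictional contact the situation is better, under two further assumptions.

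**(A3) Rest requires all contacts to be closed.** If $z\in Z$, $\lambda\in\Lambda(z,0)$ and $a+W\lambda=0$, then $z=0$.

**(A4) Strictly dissipative impacts.** There is $\kappa_1>0$ such that every zero-order impact with impulse $P$ lowers the kinetic energy by at least $\kappa_1\|P\|^2$.

Assumption (A4) holds if $E=eI$ with $e<1$, and in particular for inelastic impacts. Indeed, the change of kinetic energy is then
$$\tfrac12P\cdot(u^++u^-)=P\cdot\hat u-\frac{1-e}{2(1+e)}\,P\cdot WP,$$
where $P\cdot\hat u\le0$, and (6) applies.

Let $W^+$ be the pseudoinverse of $W$. Along a zero-order motion, define the potential energy $\Pi$, up to a constant, and the total energy $H$ by
$$\Pi'=\alpha\,\lambda^0\cdot u,\qquad H=\tfrac12u\cdot W^+u+\Pi .$$

**Lemma 8.** Assume (A3) and (A4), and consider a self-sustained motion.

(i) Its gaps are finite and bounded, and $H$ is nonincreasing on the set of regular points.

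(ii) Suppose that $\Pi$ is bounded. Then there are regular points $s_k\to-\infty$ such that $(z,u)(s_k+\cdot)$ converges locally uniformly to a constant $(0,u^*)$. The normal components of $u^*$ vanish, and the load can be balanced using only contacts with $u_i^*=0$.

We call the ZOD *Lyapunov stable* if there is $K$ such that every zero-order motion starting at $s=0$ with $D\le\delta$ satisfies
$$|u(s)|\le K\delta,\qquad\Big|\int_0^s\alpha u\,\Big|\le K\delta^2\qquad\text{for all }s.\tag{11}$$
By (8), when $J(0)$ is injective this is ordinary Lyapunov stability of the frozen system.

**Theorem 3.** Under (A1)–(A4), the equilibrium is robustly stable if and only if the ZOD is Lyapunov stable. If in addition $J(0)$ is injective, Lyapunov stability of the ZOD implies that the exact system is FTLS.

**Proof.** Under (a), zero-order motions satisfy (5) with $\varepsilon=0$, and (11) follows.

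Conversely, assume (11) and consider a self-sustained motion. By Lemma 8(i), $D$ is bounded along it. Applying (11) from each regular point shows that the displacement $\int\alpha u$ is bounded on the whole half-line. Hence $\Pi$ is bounded, and Lemma 8(ii) applies.

Bounded displacement and Lemma 3(ii) force $u^*=0$, so $D(s_k)\to0$. Applying (11) from $s_k$ and letting $k\to\infty$ gives $u\equiv0$, a contradiction. Thus (a) holds, and Theorem 1 applies. ∎

**Example 2 – the body on two contacts, continued.** Take the body of Example 1 with inelastic impacts, no wedging and distinct normal lines. Assumption (A3) says that neither contact can hold the load alone. In that case, Theorem 3 proves the implication left open in [3], with stability understood over all motions of Definition 1. Neither the persistence assumption of [1] nor absence of Painlevé paradoxes is needed.

### 5.4 A spatial body on a slope

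Condition (a) can sometimes be checked by hand, without following any sequence of contact modes.

**Theorem 4.** Consider a spatial rigid body with nonsingular inertia tensor, standing under gravity on a rough plane with $m\ge3$ distinct point feet. Let $E=eI$ with $e<1$. Suppose that the normal projection $O$ of the center of mass onto the plane is interior to the convex hull of the feet, and is not itself a foot.

(i) There is $\beta_0>0$, depending on the body and the contact parameters, such that the posture is an FTLS equilibrium on every slope of angle $\beta<\beta_0$.

(ii) Suppose that all $\mu_i=\mu$ and that all the mass lies in the plane of the feet. Then the posture is an FTLS equilibrium whenever $\tan\beta<\mu$. On each such slope, the same holds for all bodies with the same feet and sufficiently close mass, center of mass and inertia tensor.

**Proof.** Normalize mass and gravity to one, and let $p_i\in\mathbb R^2$ be the position of foot $i$ relative to $O$. Since all normals point the same way, (A1) holds. Three of the feet are not collinear, so $J$ is injective. The gaps have the form $z_i=h(q)+p_i\cdot k(q)$, where $(h,k)$ is a submersion to $\mathbb R^3$. This gives (A2). Choose weights $w_i>0$ with $\sum w_i=1$ and $\sum w_ip_i=0$.

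(i) First let the plane be level, and let $\lambda^0$ be the purely normal force with components $w_i$.

A nonzero element of $Z$ consists of the values at the feet of an affine function that is positive at $O$. Consider a virtual rotation about the zero line of this function, or a vertical translation if the function is constant. It fixes the feet with zero gap and raises the center of mass. These feet therefore cannot hold the weight, which proves (A3).

Suppose that there is a self-sustained motion. We may take $\Pi=w\cdot z\ge0$, which is bounded by Lemma 8(i). The velocity $u^*$ of Lemma 8(ii) is a rigid motion parallel to the plane. It fixes at least two feet, because no single foot can hold the weight. Hence $u^*=0$ and $H(s_k)\to0$. Since $H$ is nonnegative and nonincreasing, $u$ vanishes at all regular points. It is affine on impacts, so $u\equiv0$, a contradiction.

Thus (a) holds, and (9) applies to slightly tilted gravity. The posture remains an equilibrium, because $\lambda^0$ is interior to $C$ and $J(0)^T$ is onto.

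(ii) Let $b$ be the unit downhill vector. The forces $\lambda_i^0=w_i(\cos\beta,-b\sin\beta)$ balance the load and are interior to $C$.

For a flat body, $M(0)$ does not couple in-plane and out-of-plane velocities. Hence the normal part $(z,u^n,\lambda^n)$ of a self-sustained motion is a zero-order motion of the same body on a level frictionless plane, with gravity $\cos\beta$. The argument of (i) applies to that system, whose contact velocities have only normal components. It gives $u^n\equiv0$.

The out-of-plane equations now read $\sum\lambda_i^n=\alpha\cos\beta$ and $\sum\lambda_i^np_i=0$. In particular, there are no impacts. Since $u_i^t$ is affine in $p_i$, we also have $\sum\lambda_i^nu_i^t=\alpha v_O\cos\beta$, where $v_O$ is the velocity of $O$. The kinetic energy $\mathcal T$ therefore satisfies
$$\mathcal T'=\alpha\,b\cdot v_O\sin\beta-\mu\sum_i\lambda_i^n|u_i^t|\le-(\mu-\tan\beta)\sum_i\lambda_i^n|u_i^t|\le-c\,\alpha\sqrt{\mathcal T}$$
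for some $c>0$. The last inequality follows by compactness, since every distribution of normal force with barycenter $O$ loads at least two feet.

If $\mathcal T$ were positive somewhere, it would be unbounded as $t\to-\infty$. Hence (a) holds. Close bodies give close systems, so (9) and the interiority of $\lambda^0$ complete the proof. ∎

## 6 Conclusion

For unwedged equilibria with constant-rank contact geometry, we have shown that robust stability of the contacts is determined by the zero-order dynamics. Its only obstruction is a self-sustained motion, and the absence of such motions always has a polynomial certificate. When impacts are strictly dissipative and rest requires all contacts to be closed, Lyapunov stability of the ZOD is enough.

The results have several limitations. First, when a self-sustained motion exists, we prove loss of robust stability only. Instability of a particular error-free nonlinear system requires a separate argument.

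Second, the criterion tests every ordering of simultaneous collisions, while the scalar maps of [1] follow one preferred outcome. Theorem 1 shows that the additional orderings cannot be ignored once the supports have any tolerance. We have not determined for which two-contact postures the two verdicts differ.

Third, wedged equilibria, where contact forces can be unbounded, are excluded. So are geometries whose rank changes at the equilibrium.

Finally, the algorithm of Section 5.2 does not terminate when robust stability fails. We give no bound on the required horizon or degree, and its practical efficiency remains to be tested.

## Appendix – Proofs of the lemmas

**Proof of Lemma 1.** (i) If the claim fails, there are $q_k\to0$ and $h_k>0$ with $z(q_k)/h_k\to c\in[0,\infty]^m\setminus\bar Z$. Let $A=\{i:c_i<\infty\}$. By (A2) and the constant rank theorem, there are points $\hat q_k$ with
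$$z_A(\hat q_k)=0,\qquad|\hat q_k-q_k|\le K|z_A(q_k)|.$$
The right-hand side tends to zero and is $O(h_k)$. It follows that $c_A=N_Ap$ for some $p$, and that $z_i(\hat q_k)>0$ for $i\notin A$ and large $k$.

Suppose that some $g$ satisfies $N_Ag=0$ and $N_ig>0$ for all $i\notin A$. Then $N(p+Lg)$ lies in $Z$ for large $L$ and tends to $c$, a contradiction.

Otherwise, Motzkin's theorem of the alternative gives a relation $\sum\beta_iN_i=0$ with $\beta_i\ge0$ outside $A$, and $\beta_j>0$ for some $j\notin A$. Choose such a relation with minimal support $B$. The rows $N_i$ with $i\in B\setminus\{j\}$ are independent. Indeed, a multiple of a relation among them could be added to remove one coefficient without reversing any sign.

By (A2), $z_j=\Psi(z_{B\setminus\{j\}})$ near $0$, where $\Psi$ is $C^1$, $\Psi(0)=0$ and $\partial_i\Psi(0)=-\beta_i/\beta_j$. These derivatives are negative for $i\notin A$. At $\hat q_k$, the arguments indexed by $A$ vanish, and the others are small and positive. Hence $z_j(\hat q_k)\le0$, a contradiction.

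(ii) Let $A=\{i:c_i<h\}$. Consider the system
$$N_ip=w_i\quad(i\in A),\qquad N_ip\ge w_i\quad(i\notin A).$$
The vectors $w$ for which it is solvable form a polyhedral cone, which is closed. If $y^k\in Z$ tends to $c$, this cone contains $(\min(y_i^k,h))_i$ for large $k$. It therefore contains $w=(\min(c_i,h))_i$.

Hoffman's bound [17] states that a solvable linear system of this form has a solution with $|p|\le K|w|$, where $K$ is computable from the coefficient matrix alone. Take $y=Np$, and maximize the constant over the finitely many sets $A$. ∎

**Proof of Lemma 2.** Let $\tilde M,\tilde f$ be the data of the close system. We have $z'=\alpha u^n$ exactly, and
$$u'=\alpha\big(J\tilde M^{-1}\tilde f+(\partial_qJ\cdot v)v\big)+J\tilde M^{-1}J^T\lambda .$$
As $\rho\to0$, the right-hand side tends to $\alpha a+W\lambda$ uniformly along $\rho$-local motions. Rescaling does not change this error.

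By (A2), the orthogonal projector onto $\operatorname{range}J(q)$ is continuous. This gives $\operatorname{dist}(u,U)\le\eta|u|$ for small $\rho$. Since $z_i\ge-\varepsilon^2\ge-\rho r^2$, Lemma 1(i) applies with $h=r^2$. Finally, $\Gamma(\tilde z/r^2,\tilde u/r,\lambda)=0$, so $\Gamma(z/r^2,\hat u/r,\lambda)\le K\rho$. ∎

**Proof of Lemma 3.** (i) Comparing terms gives $\lambda\cdot(I+E)\hat u\le2\Gamma(z,\hat u,\lambda)\le2\eta$. On an impact of length $\ell$,
$$(I+E)\hat u=(I+E)u(s_1)+\ell W\lambda+O(\eta\ell).$$
By (6), $\ell(\kappa-K\eta)\le2\eta+K|u(s_1)|$. This proves the claim for small $\eta_0$.

(ii) By (6), the compact convex set $\{W\lambda:\lambda\in C,\ \|\lambda\|=1\}$ does not contain $0$. Hence some $p$ satisfies $p\cdot W\lambda\ge\|\lambda\|$ on $C$. Since $\|\lambda\|=1-\alpha$, we get $p\cdot u'\ge\frac12-K\alpha$ for small $\eta_0$. Integration gives the claim. ∎

**Proof of Lemma 4.** We pass to subsequences without further mention. The endpoints of $I_k$ converge to those of an interval $I_\infty$, and $z_k(0)$ converges to a point of $\bar Z$. The finite components are uniformly Lipschitz. By the Arzelà–Ascoli theorem, the curves converge locally uniformly, with some gaps possibly tending to infinity.

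The bounded functions $(\alpha_k,\lambda_k)$ converge weakly-$*$ to $(\alpha,\lambda)$. The differential equations and state constraints pass to the limit. So do the convex conditions $\alpha\ge0$, $\lambda\in C$ and $\alpha+\|\lambda\|=1$.

Let $F_k$ be the closed set of regular points of the $k$th motion. These sets converge in the sense of Kuratowski to a closed set $F$, which contains the finite endpoints of $I_\infty$. Declare the components of $I_\infty\setminus F$ to be the impacts of the limit. They are bounded by Lemma 3(i).

Let $(s_1,s_2)$ be such a component. Each compact subinterval of it eventually lies in a single impact of the $k$th motion, whose endpoints tend to $s_1$ and $s_2$. Thus on $(s_1,s_2)$ we have $\alpha=0$, $\lambda$ is a constant in the closed set $\mathcal A$, and $\hat u_k\to\hat u$.

All but countably many points $s\in F$ are accumulation points of $F$ from both sides. For such $s$, any impact of the $k$th motion containing $s$ has length tending to zero. Hence $\hat u_k(s)\to u(s)$.

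We conclude that $\hat u_k\to\hat u$ boundedly and almost everywhere. Since $\Gamma$ is linear in $\lambda$, on each compact subinterval of the interior of $I_\infty$ we obtain
$$\int\Gamma(z,\hat u,\lambda)=\lim_k\int\Gamma(z_k,\hat u_k,\lambda_k)=0 .$$
As $\Gamma\ge0$, the contact law holds almost everywhere. ∎

**Proof of Lemma 5.** (i) Otherwise, there are $\eta_k$-motions with $\eta_k\to0$ and $|u_k|\le2$, and points $s_k\to\infty$ with $|u_k(s_k)|>1/4$. Shift $s_k$ to $0$. Lemma 4 gives a zero-order motion on an interval unbounded below, with bounded $u$ and $|u(0)|\ge1/4$. Cut at a regular point $s_0\ge0$, it is self-sustained.

(ii) Otherwise, there are $\eta_k$-motions with $\eta_k\to0$, initial states tending to $(0,0)$, and first points $s_k$ where $|u_k|=1$. Cut each at $s_k$, or at the end of the impact containing $s_k$. The velocities are then uniformly bounded, by Lemma 3(i).

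Shift $s_k$ to $0$ and apply Lemma 4. The limit has $|u(0)|=1$. If its interval is unbounded below, it is self-sustained. If not, it starts at $z=u=0$, and becomes self-sustained when preceded by rest. ∎

**Proof of Lemma 6.** Rescale the motion so that $\sup|u|=1$. Since $u$ is affine on impacts, $|u|>1/2$ at some regular point. Cut the motion there, and shift so that this point has $s=0$ and $t=\tau$. By Lemma 3(ii), there is an earlier regular point with $t=0$. Restrict the motion to the interval between these two points.

Take $y$ from Lemma 1(ii) with $c=z(0)$ and $h=2\tau$. Replace the gaps by
$$\bar z(s)=y-\int_s^0\alpha u^n .$$
The integral lies in $\operatorname{range}N$ and has norm at most $\tau$. If $c_i<2\tau$, then $\bar z_i=z_i$. Otherwise both $z_i$ and $\bar z_i$ stay at least $\tau$, and contact $i$ is unloaded. The result is therefore a zero-order motion with the stated bounds. ∎

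**Proof of Lemma 7.** Let the given motion be defined on $[0,S]$, and let $\gamma>0$. Partition $[0,S]$ into finitely many cells $I_k$ of lengths $\ell_k$. The *long* cells are the impacts longer than $\gamma$. The remaining *short* cells have length at most $\gamma$.

Put $\omega=(\alpha,\lambda)$, and let $\bar\omega_k$ be its mean over $I_k$. Choose $s_k\in I_k$ at which (7) holds and $|\omega(s_k)-\bar\omega_k|$ is at most the mean of $|\omega-\bar\omega_k|$ over $I_k$. Then
$$\sum_k\int_{I_k}|\omega-\omega(s_k)|\le2\sum_k\int_{I_k}|\omega-\bar\omega_k|\longrightarrow0\qquad(\gamma\to0).\tag{12}$$
Indeed, long cells contribute nothing. For the short cells, approximate $\omega$ in $L^1$ by a continuous function.

Associate with cell $k$ the impulse $\ell_k\lambda(s_k)$, followed by a free flight of duration $\ell_k(\alpha(s_k)+\gamma)$. In a short cell, apply the $m$ single-contact parts of the impulse one at a time, each followed by a fraction $1/m$ of the flight.

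First execute these steps with frozen coefficients, from the given initial state. The added flights have total duration $\gamma S$. By (12), the resulting values of $t$ and $u$ at the ends of the cells converge uniformly to those of the given motion as $\gamma\to0$. By integration, so do the values of $z$.

Consequently, during step $k$ the gaps equal $z(s_k)+o(1)$, and at each impulse of that step the velocity in (2) equals $\hat u(s_k)+o(1)$, uniformly in $k$. For a long cell, the latter holds because the impulse is the original one. For a short cell, it holds because the impulses are $O(\gamma)$ and $\hat u(s_k)=u(s_k)+O(\gamma)$. Fix $\gamma$ so that all errors are below $\frac12\min(\bar\varepsilon,\bar\varepsilon^2)$.

Choose $\bar q,\bar v$ with $N\bar q=z(0)$ and $J(0)\bar v=u(0)$. Start the exact system at $(r^2\bar q,r\bar v)$, and execute the same steps with impulses and durations multiplied by $r$. The flights exist by Peano's theorem. There are finitely many steps, so $v=O(r)$ and $q=O(r^2)$, and the rescaled trajectory converges to the frozen one as $r\to0$.

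Since $\lambda(s_k)$ and its single-contact parts lie in $\Lambda(z(s_k),\hat u(s_k))$, the tolerance condition holds at the impacts with $\tilde z=r^2z(s_k)$ and $\tilde u=r\hat u(s_k)$. During the flights, use the same $\tilde z$ and take $\tilde u=u$. ∎

**Proof of Lemma 8.** (i) Suppose that the gaps are infinite or unbounded. After shifting and applying Lemma 4 if necessary, we obtain a zero-order motion on a left half-line, with bounded $u$ and at least one infinite gap. Let $A$ be the set of its finite gaps.

Divide the integrated equation $u'=\alpha a+W\lambda$ by the elapsed time, and let that time tend to infinity. By Lemma 3(ii), the averaged forces are bounded. A limit of them is some $\bar\lambda\in C$, supported on $A$, with $a+W\bar\lambda=0$.

Take $y^k\in Z$ converging to a gap vector of this motion. A limit point $g$ of $y^k/|y^k|$ is a nonzero element of $Z$ with $g_A=0$. Then $\bar\lambda\in\Lambda(g,0)$, which contradicts (A3).

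Next, $u'=W(\lambda-\alpha\lambda^0)$ gives $H'=\lambda\cdot u$. At almost every regular point, this equals $-\sum_i\mu_i\lambda_i^n|u_i^t|\le0$. Across an impact of length $\ell$, $H$ falls by at least $\kappa_1\ell^2$. This proves (i).

(ii) Now $H$ is bounded, so the squared lengths of the impacts have a finite sum. These lengths therefore tend to zero as $s\to-\infty$. Since $H$ is Lipschitz, and monotone on the regular points, it converges as $s\to-\infty$.

Shift by regular points $s_k\to-\infty$ and apply Lemma 4. The limit is a zero-order motion on $\mathbb R$, with $z,u,\Pi$ bounded and $H$ constant. By Lemma 3(ii), its time ranges over all of $\mathbb R$.

Constant energy excludes impacts, and forces $u_i=0$ almost everywhere on $\{\lambda_i\ne0\}$. A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $\lambda\cdot u'=0$ almost everywhere, and
$$u'\cdot W^+u'=u'\cdot(\lambda-\alpha\lambda^0)=-\alpha\,(\lambda^0\cdot u)'.\tag{13}$$
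Where $\alpha=0$, this gives $u'=0$. Where $\alpha>0$, it gives $(\lambda^0\cdot u)'\le0$. Thus $\lambda^0\cdot u$ is nonincreasing, so $\Pi$ is a concave function of time.

A bounded concave function on $\mathbb R$ is constant. Therefore $\lambda^0\cdot u\equiv0$, and (13) shows that $u$ is a constant $u^*$. Since the gaps are bounded, the normal components of $u^*$ vanish and $z$ is constant.

Finally, $\alpha a+W\lambda=0$ almost everywhere, with $\alpha>0$ by (6). So $\lambda/\alpha$ balances the load, using only closed contacts with $u_i^*=0$. By (A3), $z=0$. ∎
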